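# In-Sample and Out-of-Sample Fit Without Nondegeneracy: The Joint Distribution for Analytic Criteria and its Implications for Model Selection and Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2007) showed that the in-sample overfit of an extremum estimator is lost, one-for-one, out-of-sample. His theorem needs a unique interior optimum with a nonsingular Hessian. Watanabe's singular learning theory replaces these conditions by a bound on the variance of the criterion. We derive the joint limit distribution of the two fits for analytic criteria with none of these conditions, allowing misspecification and serial dependence. Overfit and out-of-sample loss are always asymptotically proportional, sample by sample, but their ratio $R$ need not be one and can be random. It takes finitely many rational values, and both fits are of order $n^{(1-R)/2}$. Every finite set of positive rationals occurs. Watanabe's condition is necessary as well as sufficient for the one-for-one law, and analyticity cannot be weakened to infinite differentiability.

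*Keywords:* Overfitting, Out-of-Sample Evaluation, Singular Models, Misspecification, Model Selection.

## 1 Introduction

A forecaster who improves the fit of a model by estimating its parameters would like to know what the improvement will cost on new data. Let $\hat\theta_x$ maximize a criterion $Q(\mathcal X,\theta)$ based on $n$ observations, let $\mathcal Y$ hold $m$ further observations, and let $\theta_0$ be optimal in the population. Define

$$T_{x,x}=Q(\mathcal X,\hat\theta_x)-Q(\mathcal X,\theta_0),\qquad T_{y,x}=Q(\mathcal Y,\hat\theta_x)-Q(\mathcal Y,\theta_0).$$

For regular problems with $m/n\to\pi$, Theorem 1 of Hansen (2007), see also Hansen (2010), states that

$$2(T_{x,x},\,T_{y,x})\xrightarrow{d}\big(Z_1^{\mathrm T}\Lambda Z_1,\ 2\sqrt\pi\,Z_1^{\mathrm T}\Lambda Z_2-\pi Z_1^{\mathrm T}\Lambda Z_1\big).\tag{1}$$

Here $Z_1,Z_2$ are independent standard normal vectors, and $\Lambda$ is diagonal with the eigenvalues of $\mathcal I_0^{-1}\mathcal J_0$, where $-\mathcal I_0$ is the population Hessian and $\mathcal J_0$ is the long-run variance of the score. So when $m=n$, each unit of overfit costs one unit out-of-sample, up to mean-zero noise. We call this cost per unit the *exchange rate*.

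This paper determines what replaces (1) when the Hessian may be singular and the optimum may be non-unique or on a boundary.

A forecasting example shows that the answer changes. Let $y_t=\frac12y_{t-2}+\epsilon_t$ be a stationary Gaussian autoregression with unit variance. Fit an AR(1) model to horizons one and two by maximizing

$$Q(\mathcal X,\theta)=-\sum_{t=1}^n\big\{(y_{t+1}-\theta y_t)^2+(y_{t+2}-\theta^2y_t)^2\big\},\qquad |\theta|\le1.$$

The population criterion is $-2-\theta^4$, so $\theta_0=0$. The long-run variance of $y_ty_{t+1}$ is 3. With $\theta=n^{-1/6}s$, the gain over $\theta_0$, divided by $n^{1/3}$, converges to $2\sqrt3Z_1s-s^4$. This is maximized where $\hat s^3=\sqrt3Z_1/2$, and

$$n^{-1/3}(T_{x,x},\,T_{y,x})\xrightarrow{d}\big(3\hat s^4,\ 2\sqrt{3\pi}\,\hat sZ_2-\pi\hat s^4\big).\tag{2}$$

A single parameter produces unbounded overfit, and the exchange rate is $1/3$. Our Theorem 1 shows that (1) and (2) are instances of one law.

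The closest earlier results are the following.

- The in-sample statistic has been studied at a boundary by Chernoff (1954), and under loss of identification by Dacunha-Castelle and Gassiat (1999) and Liu and Shao (2003). In those settings it is bounded in probability.

- The most general results on both fits that we know of are due to Watanabe (2009, 2018). Using resolution of singularities, he obtained the one-for-one law for analytic likelihoods and iid data. He assumes correct specification or, more generally, *relatively finite variance*: the second moment of the log-likelihood ratio is bounded by a multiple of its mean. We borrow his idea of reducing the criterion to monomials. His condition ties the monomial of the noise to that of the mean. Without it, parts of the parameter space compete at different rates, and the sample decides which part wins.

- Outside that condition, special cases are known. Watanabe (2010) computed Bayesian learning curves of order $n^{-2/3}$ in a one-parameter example with the same local structure as (2). Ties between observationally distinct optima give fluctuations of order $\sqrt n$, see Vuong (1989), Shapiro (1991), and Nagayasu and Watanabe (2022).

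- Inequalities between variance and mean give upper bounds on the out-of-sample loss, see Bartlett and Mendelson (2006). For analytic criteria we show that the best such inequality determines the exact leading rate and its exchange rate.

## 2 Theoretical Results

Let $\{X_t\}$ be strictly stationary, and let

$$Q(\mathcal X,\theta)=\sum_{t=1}^nq(X_t,\theta),\qquad Q(\mathcal Y,\theta)=\sum_{t=n+1}^{n+m}q(X_t,\theta),\qquad Q(\theta)=\mathrm Eq(X_1,\theta).$$

Fix any maximizer $\theta_0$ of $Q(\theta)$ over $\Theta$. The population shortfall and the noise are

$$D(\theta)=Q(\theta_0)-Q(\theta),\qquad \varepsilon(x,\theta)=q(x,\theta)-q(x,\theta_0)+D(\theta).$$

Write $v(\theta)$ for the variance of $\varepsilon(X_t,\theta)$ and $\sigma^2(\theta)$ for its long-run variance.

**Assumption 1**

*(a) $\Theta\subset\mathbb R^k$ is compact and subanalytic.*

*(b) There is an open set $\mathcal U\subset\mathbb C^k$ containing $\Theta$ on which $q(x,\cdot)$ is holomorphic, and real at real arguments. The function $q$ is measurable in $x$, and $\mathrm E\sup_{\mathcal U}|q(X_1,\cdot)|^p<\infty$.*

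*(c) Either the data are iid and $p=2$, or they are strongly mixing with $p>2$, $\sum_t\alpha_t^{1-2/p}<\infty$, and $\sigma^2\ge cv$ on $\Theta$ for some $c>0$.*

Part (a) covers compact sets defined by finitely many analytic equations and inequalities, and finite unions of them. A search over finitely many models is therefore included. Nothing is assumed about the Hessian or the set of maximizers.

The estimator $\hat\theta_x$ may be any measurable maximizer. More generally, it is enough that, with probability tending to one,

$$T_{x,x}\ge(1-\delta_n)\max_{\theta\in\Theta}\{Q(\mathcal X,\theta)-Q(\mathcal X,\theta_0)\},\qquad\delta_n\xrightarrow{p}0.\tag{3}$$

Let $U_x=nD(\hat\theta_x)$. This is the expected loss from using $\hat\theta_x$ in place of $\theta_0$ on an independent sample of size $n$. With the convention $0^0=1$, define

$$\beta_*=\sup\{\beta\in[0,1]:\ \sigma\le CD^\beta\text{ on }\Theta\text{ for some }C\},\qquad\rho_*=\frac{\beta_*}{1-\beta_*}\in[0,\infty].$$

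**Theorem 1** *Let Assumption 1 hold and let $m/n\to\pi\in(0,\infty)$. There are a finite set $\mathcal R$ of nonnegative rationals, and functions $R_n$ of $\mathcal X$ with values in $\mathcal R\cup\{\infty\}$, with the following properties.*

*(i) Jointly with $R_n\xrightarrow{d}R$,*

$$n^{(R_n-1)/2}\begin{pmatrix}T_{x,x}\\U_x\\T_{y,x}\end{pmatrix}\xrightarrow{d}\begin{pmatrix}\zeta_1\\R\zeta_1\\\sqrt\pi\,\zeta_2-\pi R\zeta_1\end{pmatrix}.\tag{4}$$

*Here $\zeta_2=\omega Z$, where $Z\sim\mathrm N(0,1)$ is independent of $(R,\zeta_1,\omega)$, and $\zeta_1,\omega>0$ when $R<\infty$.*

*The value $\infty$ marks the absence of overfit, and the corresponding side of (4) is then read as zero. The probability that $R_n=\infty$ while the three statistics are not all zero tends to zero.*

*(ii) $R\ge\rho_*$ almost surely, and $\mathrm P(R=\rho_*)\ge1/2$.*

**Remark.** On $\{R_n<\infty\}$ we have $U_x/T_{x,x}=R_n+o_p(1)$. The proportionality thus holds for the realized sample, as it does in (1).

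**Remark.** If $\rho_*<\infty$, one can use the deterministic factor $n^{(\rho_*-1)/2}$ in (4). The limit is then multiplied by $1\{R=\rho_*\}$. The random normalization also describes the remaining samples, which can have probability one half.

**Corollary 1** *Under Assumption 1, the following are equivalent:*

*(a) $\sigma^2\le CD$ on $\Theta$ for some $C$;*

*(b) $T_{x,x}=O_p(1)$;*

*(c) $U_x-T_{x,x}\xrightarrow{p}0$.*

*Moreover, if $\theta_0$ is interior and some vector $\nu$ has $\mathcal I_0\nu=0$ and $\nu^{\mathrm T}\mathcal J_0\nu>0$, then $R\le1/3$ almost surely.*

Since $D$ is bounded, (a) is Watanabe's condition when the data are iid. The last statement shows that, at an interior optimum with nonsingular $\mathcal J_0$, any singularity of the Hessian lowers the exchange rate to $1/3$ or less.

### 2.1 The Limit in Explicit Form

The limit in (4) can be read off from a representation of the criterion. The following definition does not require the criterion to be additive or analytic.

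A *normal form* consists of a compact metric space $\mathcal K$, a continuous surjection $\varphi:\mathcal K\to\Theta$, a continuous function $\tau\ge0$ on $\mathcal K$, exponents $0\le\beta_1<\dots<\beta_J<\beta_{J+1}=1$ with $J\ge0$, and nonempty closed sets $E_1,\dots,E_J\subset\{D=0\}$. We write $D$ for $D\circ\varphi$, assumed continuous, and put $O_j=\mathcal K\setminus\bigcup_{l<j}E_l$. We require three properties.

**(N1)** For all $u\in\mathcal K$,
$$Q(\mathcal X,\varphi(u))-Q(\mathcal X,\theta_0)=\sqrt n\,\tau(u)\xi_n(u)-nD(u)h_n(u),$$
and likewise for $\mathcal Y$ with $m,\tilde\xi_n,\tilde h_n$. In $C(\mathcal K)^4$ we have $(\xi_n,\tilde\xi_n,h_n,\tilde h_n)\xrightarrow{d}(\xi,\tilde\xi,1,1)$, where $\xi,\tilde\xi$ are independent copies of a centered Gaussian process with $\mathrm P(\max_{E_j}\xi=0)=0$ for each $j$.

**(N2)** For $j\le J+1$ there is a continuous $w_j\ge0$ on $O_j$ with $\tau=w_jD^{\beta_j}$. For $j\le J$, it is positive on a dense subset of $E_j\cap O_j$ and vanishes on $\{D=0\}\cap O_{j+1}$.

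**(N3)** If $0<\beta_j<1$, every point of $E_j$ starts a continuous path on which $D>0$ at all positive times.

**Theorem 2** *(a) Every criterion satisfying Assumption 1 has a normal form with rational exponents and $\beta_1=\beta_*$.*

*(b) For any criterion with a normal form, the conclusions of Theorem 1(i) hold with the following limit. Let $j$ be the first index with $\max_{E_j}\xi>0$, and set $R=\infty$ if there is none. Otherwise let $\hat u$ maximize $w_j\xi$ over $E_j\cap O_j$, with maximum $\Xi$. Then*

$$R=\frac{\beta_j}{1-\beta_j},\qquad\zeta_1=(1-\beta_j)\,\Xi\,(\beta_j\Xi)^R,\qquad\zeta_2=(\beta_j\Xi)^R\,w_j(\hat u)\tilde\xi(\hat u).\tag{5}$$

*The variable $R_n$ is defined in the same way from $\xi_n$.*

**Example 1 (Hansen's theorem).** Part (b) contains (1) under Hansen's own assumptions of two continuous derivatives, with $\mathcal J_0\ne0$. By consistency we may take $\Theta$ to be a small ball around $\theta_0$. Use polar coordinates $\varphi(r,\nu)=\theta_0+r\nu$, with $\tau=r$ and $\xi_n=n^{-1/2}\nu^{\mathrm T}Q'(\mathcal X,\theta_0)$. Taylor's formula and uniform convergence of the Hessian give (N1), with $D=r^2A(r,\nu)$ and $A(0,\nu)=\frac12\nu^{\mathrm T}\mathcal I_0\nu$.

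Here $J=1$, $\beta_1=\frac12$, $E_1=\{r=0\}$ and $w_1=A^{-1/2}$. Also $\xi=\nu^{\mathrm T}N$ and $\tilde\xi=\nu^{\mathrm T}\tilde N$, with $N,\tilde N$ independent $\mathrm N(0,\mathcal J_0)$. Then (5) gives $R=1$, $\zeta_1=\frac12N^{\mathrm T}\mathcal I_0^{-1}N$ and $\zeta_2=N^{\mathrm T}\mathcal I_0^{-1}\tilde N$, which is (1).

### 2.2 Out-of-Sample Quasi-Likelihood Analysis

Correctly specified likelihoods obey the one-for-one law under the conditions of Watanabe (2009). Under misspecification, there is no restriction on the positive exchange rates beyond that in Theorem 1.

**Theorem 3** *Let $0<\rho_1<\dots<\rho_J$ be rational. There is a Gaussian quasi-likelihood for iid Gaussian data, satisfying Assumption 1 and with a unique interior $\theta_0$, such that $\mathrm P(R=\rho_j)=2^{-j}$ for each $j$ and $\mathrm P(R=\infty)=2^{-J}$.*

The construction extends the one-parameter example of Watanabe (2010).

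### 2.3 The Role of Analyticity

**Theorem 4** *There is a criterion for iid Gaussian data that is infinitely differentiable on $\Theta=[-1,1]$, has a unique interior $\theta_0$, and satisfies $\sigma^2\le CD$, for which $(U_x/T_{x,x})1\{T_{x,x}>0\}$ has no limit distribution.*

So Theorem 1 fails for smooth criteria, even under the variance condition.

## 3 Implications

### 3.1 Data Mining

The estimated model is never better than $\theta_0$ in the population, so any out-of-sample victory over $\theta_0$ is spurious. By Theorem 1,

$$\mathrm P(T_{y,x}>0)\to\mathrm E\big[\Phi(-\sqrt\pi R\zeta_1/\omega);\ R<\infty\big],$$

where $\Phi$ is the standard normal distribution function. For $\pi=1$ this is about $0.35$ in a regular one-parameter problem and about $0.42$ in (2).

### 3.2 Model Selection

The penalty that corrects for estimation is $T_{x,x}+U_x$. Akaike's argument, and the slope heuristics surveyed by Arlot (2019), take it to be twice the overfit. By Theorem 1 the factor is $1+R$. The size of the penalty also changes.

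**Corollary 2** *Under Assumption 1 with $\rho_*<1$,*

$$n^{(\rho_*-1)/2}\,(\mathrm ET_{x,x},\ \mathrm EU_x)\to(\kappa,\ \rho_*\kappa),\qquad\kappa=\mathrm E[\zeta_1;R=\rho_*]\in(0,\infty).$$

Thus, whenever Watanabe's condition fails, the overfit grows as a power of $n$. By Theorem 1, a penalty of order $\log n$ or smaller, such as that of AIC or BIC, then prefers the estimated model to $\theta_0$ with limiting probability at least one half.

### 3.3 Model Averaging

One might hope to avoid this overfit by averaging over parameter values. Let $\Pi$ be a prior on $\Theta$ that gives mass at least $cr^C$ to each ball of radius $r\le1$ centered in $\Theta$, for some $c,C>0$.

**Corollary 3** *Under Assumption 1, draw $\tilde\theta$ from the quasi-posterior, which is proportional to $e^{Q(\mathcal X,\theta)}\Pi(d\theta)$. On $\{R_n<1\}$, (4) holds for $\tilde\theta$ with the same limit as for $\hat\theta_x$.*

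In the regimes where overfit is largest, drawing from the posterior therefore removes none of its leading term.

## 4 Concluding Remarks

For analytic criteria, proportionality between overfit and out-of-sample loss survives every degeneracy of the optimum. The unit exchange rate in (1) reflects the particular balance $\sigma^2\asymp D$ of regular problems.

The results concern a fixed dimension and the fixed estimation scheme, and Assumption 1 excludes discontinuous criteria. When $R=0$ we obtain the joint law of the two fits, but for the loss we obtain only $U_x=o_p(\sqrt n)$. Finally, a normal form may be hard to compute in a large model.

## A Appendix of Proofs

We use three published results. The first two are due to Hironaka, and we quote them from Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9).

**(F1)** A closed subanalytic subset of $\mathbb R^k$ is the image of a real analytic manifold under a proper analytic map.

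**(F2)** Let $f$ be analytic on a real analytic manifold and not identically zero on any component. There is a proper surjective analytic map $\psi$ from another such manifold such that, in suitable coordinates centered at any given point, $f\circ\psi$ is a monomial times a nonvanishing analytic function.

**(F3)** (Ibragimov, 1962; Davydov, 1968.) Under Assumption 1(c), let $g(X_1)$ have mean zero and finite $p$th moment. Its autocovariances are bounded by $\|g\|_p^2$ times a summable sequence that does not depend on $g$. Also $n^{-1/2}\sum_{t\le n}g(X_t)$ converges to a centered normal law, possibly degenerate, whose variance is the long-run variance.

**Lemma A.1** *Let $G$ be a continuous centered Gaussian process on a nonempty compact metric space $E$, and let $d(u,u')^2=\mathrm{var}\{G(u)-G(u')\}$.*

*(a) If $\mathrm{var}\,G(u)>0$ for all $u$, then $\mathrm P(\max_EG=0)=0$.*

*(b) Almost surely, any two maximizers $u,u'$ of $G$ satisfy $d(u,u')=0$.*

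These facts are standard; compare Kim and Pollard (1990, Lemma 2.6).

**Proof.** For a point $u_0$ of positive variance, write $G=cZ+G^\perp$. Here $Z$ is $G(u_0)$ standardized, $c(u)=\mathrm{cov}\{G(u),Z\}$ is continuous, and $G^\perp$ is independent of $Z$.

(a) We have $c>0$ on a compact neighborhood of $u_0$. Given $G^\perp$, the maximum over this neighborhood is strictly increasing in $Z$, so it has no atom. Finitely many such neighborhoods cover $E$.

(b) Given $G^\perp$, the function $z\mapsto\max_E(cz+G^\perp)$ is convex, hence almost surely differentiable at $Z$. Each maximizer $u$ supplies the subgradient $c(u)$, so all maximizers share one value of $c$. Let $u_0$ range over a countable dense subset of the points of positive variance. By continuity, the covariance function $\Gamma$ satisfies $\Gamma(u,\cdot)=\Gamma(u',\cdot)$ for any two maximizers. Hence $d(u,u')=0$. ∎

The next lemma is deterministic. It explains how the sample selects the exponent.

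**Lemma A.2** *Assume (N2) and (N3). Let $x_n\to x$ and $h_n\to1$ in $C(\mathcal K)$, with $\max_{E_l}x\ne0$ for all $l$. Let $j$ be the first index with $\max_{E_j}x>0$, or $j=J+1$ if there is none. Put $F_n=\sqrt n\tau x_n-nDh_n$. Suppose that $\max F_n\ge0$ and $F_n(u_n)\ge(1-o(1))\max F_n$.*

*(a) If $j=J+1$, then $\tau(u_n)=D(u_n)=0$ for all large $n$.*

*(b) If $j\le J$, write $\beta=\beta_j$ and $\rho=\beta/(1-\beta)$. Then $w_jx$ attains a maximum $\Xi>0$ on $E_j\cap O_j$, every limit point of $(u_n)$ is a maximizer, and*

$$n^{(1+\rho)/2}D(u_n)\to s_*:=(\beta\Xi)^{1+\rho}.$$

**Proof.** Choose $\epsilon>0$ with $x\le-2\epsilon$ on $\bigcup_{l<j}E_l$. The set $L=\{x\ge-\epsilon\}$ is a compact subset of $O_j$, so $|w_jx_n|\le C$ on $L$ for some $C$. For large $n$ we have $h_n\ge\frac12$ everywhere and $x_n<0$ off $L$. Thus, off $L$, we have $F_n\le0$, with equality only where $\tau=D=0$.

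(a) On $L$ we have $\tau=w_{J+1}D$, and so $F_n\le(C\sqrt n-n/2)D$. For large $n$, the inequality $F_n(u_n)\ge0$ therefore forces $D(u_n)=\tau(u_n)=0$, whether or not $u_n\in L$.

(b) Some point of $E_j$ has $x>0$, and it lies in $O_j$. By the density in (N2), $w_jx>0$ at a nearby point of $E_j\cap O_j$. The supremum $\Xi$ is therefore positive. It is attained at a point $u_*$ of the compact set $E_j\cap\{x\ge0\}\subset O_j$.

Put $s_n(u)=n^{(1+\rho)/2}D(u)$. Since $\beta(1+\rho)=\rho$,

$$n^{(\rho-1)/2}F_n=s_n^\beta\,w_jx_n-s_nh_n\qquad\text{on }O_j.\tag{6}$$

The function $s\mapsto s^\beta\Xi-s$ on $[0,\infty)$ has the unique maximizer $s_*$, and its maximum is $M=(1-\beta)\Xi(\beta\Xi)^\rho>0$.

*Lower bound.* There are points $u_n'\to u_*$ with $s_n(u_n')=s_*$ for large $n$. If $\beta=0$, take $u_n'=u_*$. If $\beta>0$, take the first point on the path in (N3) at which $D=s_*n^{-(1+\rho)/2}$. By (6),
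$$\liminf n^{(\rho-1)/2}\max F_n\ge M.$$

*Upper bound.* It follows that $F_n(u_n)>0$ for large $n$, so $u_n\in L$. Then (6) gives $s_n(u_n)\le(2C)^{1+\rho}$. Let $(u,s)$ be a limit point of $(u_n,s_n(u_n))$. We have $u\in L$, $D(u)=0$, and

$$s^\beta w_j(u)x(u)-s\ge M>0.$$

In particular $w_j(u)>0$, so $u\in E_j$ by (N2). Hence $w_j(u)x(u)\le\Xi$. The displayed inequality now forces $w_j(u)x(u)=\Xi$ and $s=s_*$. ∎

**Proof of Theorem 2(b).** Changing $\hat\theta_x$ on an event of vanishing probability, we may assume that (3) always holds. Choose $u_n\in\varphi^{-1}(\hat\theta_x)$ measurably. The sequence $(\xi_n,\tilde\xi_n,h_n,\tilde h_n,\delta_n,u_n)$ is tight. By Skorokhod's representation, any subsequence has a further subsequence along which we may assume almost sure convergence. It suffices to identify the limit along such a subsequence.

The maxima $\max_{E_l}\xi$ are almost surely nonzero, so $R_n=R$ eventually. If $R=\infty$, Lemma A.2(a) and (N1) show that $T_{x,x}$, $U_x$ and $T_{y,x}$ eventually vanish.

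Otherwise Lemma A.2(b) shows that $\hat u=\lim u_n$ maximizes $w_j\xi$ over $E_j\cap O_j$. Together with (6), it gives

$$n^{(R-1)/2}T_{x,x}\to M=\zeta_1,\qquad n^{(R-1)/2}U_x=s_n(u_n)\to s_*=R\zeta_1.$$

With all functions evaluated at $u_n$, we also get

$$n^{(R-1)/2}T_{y,x}=\sqrt{\tfrac mn}\,s_n^{\beta_j}w_j\tilde\xi_n-\tfrac mn\,s_n\tilde h_n\to\sqrt\pi\,\zeta_2-\pi R\zeta_1.$$

It remains to check that $\zeta_2$ does not depend on which maximizer was reached. Exhaust $E_j\cap O_j$ by the compact sets of points at distance at least $1/i$ from $\bigcup_{l<j}E_l$, for $i\ge1$. (For $j=1$, use $E_1$ itself.) All maximizers lie in the compact set $E_j\cap\{\xi\ge0\}$, and hence in one of these sets. Apply Lemma A.1(b) to $G=w_j\xi$ on each of them. Almost surely, any two maximizers are at $d$-distance zero.

By separability and continuity, the copy $w_j\tilde\xi$ almost surely takes equal values at all pairs with $d=0$. We may therefore replace $\hat u$ by a measurable selection that depends on $\xi$ alone. Given $\xi$, the variable $\zeta_2$ is then centered normal, with a standard deviation $\omega$ that is a function of $\xi$. Finally $\omega>0$, because $G$ almost surely vanishes at all points of zero variance, whereas $G(\hat u)=\Xi>0$. ∎

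**Proof of Theorem 2(a).**

*Step 1: monomial coordinates.* By Assumption 1(b), $D$ and $v=\mathrm E\varepsilon^2$ extend holomorphically to $\mathcal U$. By (F1), $\Theta$ is the analytic image of a compact manifold, which has finitely many components.

Call a component *inert* if $v$ vanishes identically on it. On such a component $\varepsilon(x,\cdot)\equiv0$ for almost all $x$, by continuity and separability. We keep these components as pieces of $\mathcal K$, and set $\tau=\xi_n=\tilde\xi_n=w_j=0$ on them.

On each other component, apply (F2) to $vD$, or to $v$ if $D\equiv0$ there. Convergent power series form a unique factorization domain, so each factor is locally a monomial times a nonvanishing function. The exponents are even because $v$ and $D$ are nonnegative. By compactness and rescaling, finitely many coordinate boxes $[-1,1]^d$ cover the resulting manifold, and on each of them

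$$v(\varphi(u))=V(u)u^{2b},\qquad D(\varphi(u))=A(u)u^a\ \text{ or }\ D(\varphi(u))\equiv0.$$

Here $\varphi$ is the composite map into $\Theta$, $a$ and $b$ are multi-indices, and $V,A>0$ are continuous. We take the boxes so small that, after rescaling, $\varphi$ extends holomorphically to a neighborhood of the closed polydisc of radius 2 and maps it into $\mathcal U$.

Split each box into orthants and reflect them onto $[0,1]^d$. Let $\mathcal K$ be the disjoint union of these cubes and the inert components. Then $\varphi:\mathcal K\to\Theta$ is onto.

*Step 2: division of the noise.* On a box, expand $\varepsilon(x,\varphi(u))=\sum_\gamma c_\gamma(x)u^\gamma$. Cauchy's estimates give $|c_\gamma(x)|\le2^{-|\gamma|}\bar\varepsilon(x)$, where $\bar\varepsilon=\sup_{\mathcal U}|\varepsilon|\in L^p$. Each $c_\gamma$ has mean zero.

Fix $i$. On the box, $\|\varepsilon(\cdot,\varphi(u))\|_2\le C|u_i|^{b_i}$. Viewed as an $L^2$-valued power series in $u_i$, the expansion therefore has zero coefficients in all orders below $b_i$. Those coefficients are power series in the other coordinates, and they vanish on a real box. Hence $c_\gamma=0$ almost surely whenever $\gamma_i<b_i$. Outside one null set,

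$$\varepsilon(x,\varphi(u))=u^bg(x,u),\qquad g(x,u)=\sum_\gamma c_{\gamma+b}(x)u^\gamma.$$

By (F3), the long-run variance $S^2(u)$ of $g(\cdot,u)$ is continuous. Where $u^b\neq0$, Assumption 1(c) gives $S^2\ge cV$, with $c=1$ for iid data. By continuity, $S^2\ge cV>0$ on the whole box.

*Step 3: the exponents.* Set $\tau=u^b$ on each cube. If $D\not\equiv0$ on the cube, assign the exponent $b_i/a_i$ to each face $\{u_i=0\}$ with $b_i<a_i$. If $D\equiv0$, assign the exponent 0 to the whole cube. Let $\beta_1<\dots<\beta_J$ be the assigned values, and let $E_j$ be the union of the sets with exponent $\beta_j$.

A cube with $D\equiv0$ meets only $O_1$, and $w_1=\tau$ satisfies (N2) there. On the other cubes put

$$w_j(u)=A(u)^{-\beta_j}\prod_iu_i^{\,b_i-\beta_ja_i}.$$

We check the three parts of (N2).

- A negative power occurs only when the face $\{u_i=0\}$ belongs to some $E_l$ with $l<j$. So $w_j$ is continuous on $O_j$, and $\tau=w_jD^{\beta_j}$ there.
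- On a face with exponent $\beta_j$, we have $w_j>0$ wherever the other coordinates are positive.
- At a point of $\{D=0\}\cap O_{j+1}$, some $u_i$ vanishes with $a_i>0$ and $b_i>\beta_ja_i$. So $w_j=0$ there.

The line segment to $(1,\dots,1)$ gives (N3).

*Step 4: weak convergence.* On the cubes put $\xi_n=n^{-1/2}\sum_{t\le n}g(X_t,\cdot)$, and define $\tilde\xi_n$ likewise from $\mathcal Y$. The identities in (N1) hold with $h_n=\tilde h_n=1$.

By (F3), the coefficient of $u^\gamma$ in $\xi_n$ has $L^2$ norm at most $C2^{-|\gamma|}$, uniformly in $n$. These bounds are summable. Hence

$$\sup_n\mathrm E\|\xi_n\|_\infty^2<\infty,\tag{7}$$

and the supremum norms of the tails of the series tend to zero in $L^2$, uniformly in $n$. The same holds for $\tilde\xi_n$.

Any finite set of coefficients is asymptotically normal, by (F3) and the Cramér–Wold device. The two samples give independent limits. Indeed, deleting the first $\lfloor\sqrt m\rfloor$ observations of $\mathcal Y$ changes the coefficients by $o_p(1)$, and the mixing coefficient across the gap tends to zero. This proves the convergence in (N1). Since $\mathrm{var}\,\xi=S^2>0$ on the cubes, Lemma A.1(a) gives $\mathrm P(\max_{E_j}\xi=0)=0$.

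*Step 5: the smallest exponent.* On the cubes $\sigma=S\tau$, with $S$ bounded above and away from zero. On the inert components $\sigma=\tau=0$. As $w_1$ is bounded on $O_1=\mathcal K$, we have $\sigma\le CD^{\beta_1}$, so $\beta_*\ge\beta_1$. This settles the case $J=0$.

If $J\ge1$, take $u\in E_1$ with $w_1(u)>0$, and let $\beta>\beta_1$. If $\beta_1=0$, then $\sigma>0=D^\beta$ at $u$. If $\beta_1>0$, then $\sigma/D^\beta\to\infty$ as $u$ is approached along the path in (N3). Hence $\beta_*=\beta_1$. ∎

**Proof of Theorem 1.** Part (i) and the bound $R\ge\rho_*$ follow from Theorem 2. If $J=0$, then $R=\rho_*=\infty$. Otherwise, for any $u\in E_1$, we have $\mathrm P(R=\rho_*)\ge\mathrm P\{\xi(u)>0\}=\frac12$. ∎

**Proof of Corollary 1.** By Step 5 the supremum defining $\beta_*$ is attained, so (a) is equivalent to $\rho_*\ge1$. In that case Theorem 1 gives (b) and (c) on $\{R_n=1\}$, and both statistics are $o_p(1)$ on $\{R_n>1\}$. If $\rho_*<1$, then $T_{x,x}$ and $T_{x,x}-U_x$ diverge on $\{R_n=\rho_*\}$. This event has limiting probability at least $\frac12$, so (b) and (c) both fail.

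For the last claim, $r\mapsto D(\theta_0+r\nu)$ is nonnegative and analytic, with zero second derivative at 0. It is therefore $O(r^4)$. Evaluate the criterion at $r=\pm cn^{-1/6}$, and bound the higher-order noise terms as in Step 4. The maximal overfit, divided by $n^{1/3}$, is at least
$$c|N_n|-Cc^4+o_p(1),\qquad N_n\xrightarrow{d}\mathrm N(0,\nu^{\mathrm T}\mathcal J_0\nu).$$
As $c>0$ is arbitrary, $n^{-1/3}T_{x,x}$ is bounded away from zero in probability. By (4), $(1-R)/2\ge1/3$ almost surely. ∎

**Proof of Theorem 3.** Choose even integers $0<b_j<a_j$ with $b_j/a_j=\rho_j/(1+\rho_j)$. Let $X_t\sim\mathrm N(0,I_{J+1})$. Fit the model $\mathrm N(\mu(\theta),I_{J+1})$ on a small cube $[-c,c]^J$, where

$$\mu_j=\theta_j^{b_j}\quad(1\le j\le J),\qquad\mu_0=\Big(1+2\sum_j\theta_j^{a_j}-\sum_j\theta_j^{2b_j}\Big)^{1/2}.$$

Assumption 1 holds, and $D(\theta)=\sum_j\theta_j^{a_j}$, so $\theta_0=0$. With $N=n^{-1/2}\sum_{t\le n}X_t$, which is standard normal, the gain over $\theta_0$ is

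$$\sum_{j=1}^J\big(\sqrt nN_j\theta_j^{b_j}-n\theta_j^{a_j}\big)+\sqrt nN_0(\mu_0-1).$$

Fix $N$ with nonzero entries and let $n\to\infty$. The maximizers tend to zero, and $\mu_0-1=o(\sum_j\theta_j^{b_j})$ as $\theta\to0$. So, for any $\epsilon>0$, the maximum eventually lies between the maxima of the two separable functions
$$\sum_j\big\{\sqrt n(N_j\pm\epsilon)\theta_j^{b_j}-n\theta_j^{a_j}\big\}.$$
It is therefore of exact order $n^{(1-\rho_j)/2}$, where $j\ge1$ is the first index with $N_j>0$. It is zero if there is no such index. By Theorem 1, $\log T_{x,x}/\log n\xrightarrow{d}(1-R)/2$ on the extended line, which identifies the law of $R$. ∎

**Proof of Theorem 4.** Let $X_t\sim\mathrm N(0,1)$, $s=e^{-1/\theta^2}$ and $\psi(t)=1+\frac1{10}\sin t$. Put

$$q(x,\theta)=xs-s^2\psi(\log s),\qquad q(x,0)=0.$$

This is infinitely differentiable in $\theta$, with $\theta_0=0$ and $\sigma^2=s^2\le2D$. As a function of $s$, $D$ is strictly convex, with derivative $s(2\psi+\psi')(\log s)$.

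Let $N=n^{-1/2}\sum_{t\le n}X_t$ and take an exact maximizer. Then $T_{x,x}>0$ if and only if $N>0$. In that case, outside an event of vanishing probability, $t=\log\hat s$ satisfies

$$t+\log(2\psi+\psi')(t)=\log N-\tfrac12\log n,\qquad\frac{U_x}{T_{x,x}}=\frac{\psi(t)}{\psi(t)+\psi'(t)}.$$

The left side of the first equation is strictly increasing in $t$ and commutes with a shift by the period of $\psi$. Hence the ratio equals $\chi(\log N-\frac12\log n)$ for a continuous, nonconstant function $\chi$ with that period.

Consider $H(y)=\mathrm E[\chi(\log N+y);N>0]$. Its $l$th Fourier coefficient is that of $\chi$ multiplied by $\mathrm E[N^{\mathrm il};N>0]$. This factor is a nonzero multiple of $\Gamma(\frac{1+\mathrm il}2)$, and the gamma function has no zeros. So $H$ is continuous, periodic and nonconstant. Since $\frac12\log n$ diverges with increments tending to zero, $H(-\frac12\log n)$ does not converge. As $\chi$ is bounded, this rules out convergence in distribution. ∎

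**Proof of Corollary 2.** We take (3) to hold surely with $\delta_n\le1$, as it does for a maximizer, so that $T_{x,x}\ge0$. Put $W_n=n^{(\rho_*-1)/2}(T_{x,x}+U_x)$. Equation (6), with $j=1$ and $h_n=1$, holds on all of $\mathcal K$ and gives
$$W_n\le C\|\xi_n\|_\infty\, s_n(u_n)^{\beta_*}\le C\|\xi_n\|_\infty W_n^{\beta_*}.$$
Thus $W_n\le(C\|\xi_n\|_\infty)^{1+\rho_*}$. Since $1+\rho_*<2$, (7) makes $W_n$ uniformly integrable. The claim follows by taking expectations in the second remark after Theorem 1. ∎

**Proof of Corollary 3.** Write $F(\theta)=Q(\mathcal X,\theta)-Q(\mathcal X,\theta_0)$ and $T^*=\max_\Theta F$. By Cauchy's estimates, the gradient of $F$ is $O_p(n)$, uniformly on a neighborhood of $\Theta$. Integrating over a ball of radius $1/n$ around a maximizer gives
$$\int e^F\,d\Pi\ge cn^{-C}e^{T^*-O_p(1)}.$$
The quasi-posterior mass of $\{F<T^*-(C+1)\log n\}$ is therefore $O_p(1/n)$. On $\{R_n<1\}$, Theorem 1 gives $(\log n)/T^*\xrightarrow{p}0$. So the estimator that equals $\tilde\theta$ on $\{R_n<1\}$, and a maximizer otherwise, satisfies (3). Theorems 1 and 2 apply to it. ∎
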